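# Exact Regret Tails for the Self-Exploring Linear Quadratic Regulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive linear quadratic control admits logarithmic regret when the optimal feedback by itself identifies the unknown parameters. We determine the optimal regret of such systems at every confidence level. Along a single trajectory of $N$ steps, the local minimax $(1-\delta)$-quantile of the regret is asymptotic to

$$\max_{|v|^2\le 2\log(1/\delta)}\ \sum_{j=1}^d\lambda_j\big(\sqrt{\log N}+v_j\big)^2$$

whenever $\log(1/\delta)=o(N)$. Here the $\lambda_j$ are the eigenvalues of the cost curvature relative to the Fisher information. The lower bound covers all controllers, including those that know $N$ and $\delta$. For each $\varepsilon>0$, one controller that knows neither attains it within a factor $1+\varepsilon$ and an additive constant. Greedy least squares loses a factor of at least four at high confidence. The proof treats learning itself as a risk-sensitive linear quadratic problem in logarithmic time.

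## 1 Introduction

An adaptive controller is usually run once, so its user needs to know how likely a large regret is. For stochastic bandits, small mean regret and a light tail are known to conflict. Anytime policies cannot in general have logarithmic regret with polynomially small failure probability (Salomon and Audibert, 2011). Policies with the optimal mean have Cauchy-like tails (Fan and Glynn, 2021), and Simchi-Levi, Zheng and Zhu (2023) describe the trade-off up to order.

In this paper we study the corresponding question for the linear quadratic regulator (LQR). In the regime of logarithmic regret, what is the best possible tail? Must a controller give up mean performance, or know the confidence level, to attain it?

The centre of the regret distribution is well studied. Lai (1986), Lai and Wei (1987) and Guo (1995) obtained the sharp logarithmic law for self-tuning regulators. For LQR with structured uncertainty, logarithmic or polylogarithmic bounds appear in Faradonbeh et al. (2020), Cassel et al. (2020) and Jedra and Proutiere (2022). Recently, Liu (2026) characterized when the local minimax expected regret is logarithmic, and Vignola et al. (2026) treated singular input costs. These results concern the mean, the almost sure growth, or the order of a high-probability bound. To our knowledge, the optimal tail was unknown even for a scalar system.

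Our starting point is the work of Xu, Gao and He (2024) on the episodic risk-sensitive regulator, which combines two ideas. First, following Basei et al. (2022), if the optimal feedback is self-exploring, then least squares on fresh data from geometrically growing epochs costs one quadratic term of constant order per epoch. Second, an exponential-of-quadratic loss can be integrated step by step into a sum of log-determinants, as in Jacobson (1973). They integrate over the steps of one episode. We instead integrate over the sequence of epochs, so that the exponential criterion measures the risk of the learning process. This leads to two main results.

- First, we construct a controller whose regret is at most $1+\varepsilon$ times the expression in the abstract, plus a constant, for all $N$ with probability $1-\delta$ (Theorem 1). The same controller works for every $\delta$.
- Second, we show that no controller does better, even if it is tuned to one pair $(N,\delta)$ (Theorem 2).

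Thus, to first order, the conflict found in bandits is absent. As consequences, we obtain the exact optimal entropic risk of the regret, and we show that the usual greedy controller has a suboptimal tail. All statements are local: the parameter lies in a small neighbourhood of a nominal model, and this neighbourhood does not shrink with $N$.

There are two technical difficulties. For the upper bound, each confidence level calls for a different risk-sensitive filter. The losses of these filters are unobserved, and one burst of noise can produce the entire deviation before any selection rule reacts. We keep all filters within a bounded normalized distance of each other and aggregate them with a delay. For the lower bound, we tilt the data by letting the parameter drift along the score, so that no controller can anticipate it.

Several ingredients have earlier sources. Our filter is a scalar risk-sensitive Kalman filter (Whittle, 1990; Hassibi et al., 1999). The factor four parallels the $H_\infty$ bounds for least squares of Hassibi and Kailath (2001). Merhav (2011) studies strategies that are optimal for all exponential moments of a linearly growing cost, and Ma et al. (2024) develop minimax quantiles for estimation. The aggregation uses online gradient descent (Zinkevich, 2003) with the interleaving of Weinberger and Ordentlich (2002). Our Gaussian coupling is related to stopping at a fixed information level (Lai and Siegmund, 1983).

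## 2 Problem Formulation

### 2.1 The LQR problem

Starting from a fixed state $x_1$, consider

$$x_{t+1}=A_0x_t+B_0u_t+Gy_t,\qquad y_t=\Phi(z_t)\theta+w_t,\qquad z_t=(x_t,u_t).\tag{1}$$

Here $\theta\in\mathbb R^d$, the matrix $\Phi(z)$ is linear in $z$, and the $w_t$ are i.i.d. $\mathcal N(0,I)$. The matrix $G$ has full column rank, so $y_t$ can be read off from the transition. We write (1) also as $x_{t+1}=A(\theta)x_t+B(\theta)u_t+Gw_t$. With $G=I$, this covers every affine family of system matrices.

The stage cost is $x^\top Qx+u^\top Ru$ with $Q,R\succeq0$. The Riccati equation is

$$S=R+B^\top PB,\qquad K=-S^{-1}B^\top PA,\qquad P=Q+K^\top RK+(A+BK)^\top P(A+BK).$$

We suppose that at $\theta=0$ it has a solution with $S\succ0$ for which $A_\star=A_0+B_0K(0)$ has spectral radius less than one. By the implicit function theorem, $P(\theta)$, $S(\theta)$ and $K(\theta)$ are smooth near $0$. All neighbourhoods below lie in this region.

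### 2.2 Regret and its quantiles

The controller knows everything except $\theta$. It chooses $u_t$ as a measurable function of $x_1,\dots,x_t$ and an independent random seed. Its regret is

$$\operatorname{Reg}_N(\theta)=\sum_{t=1}^N|u_t-K(\theta)x_t|^2_{S(\theta)},\qquad |u|_S^2=u^\top Su .$$

This sum of suboptimality gaps is the LQR form of Lai's regret, and it corresponds to pseudo-regret in bandits. Its mean is the excess expected cost when the terminal cost is $x^\top P(\theta)x$. It omits the fluctuations of order $\sqrt N$ that the realized cost has even when $\theta$ is known.

Let $z^0_t=(x^0_t,K(0)x_t^0)$ be the nominal closed loop, where $x^0_{t+1}=A_\star x_t^0+Gw_t$ and $x_1^0=x_1$. Let $\Sigma_z$ be its stationary covariance. Define the matrix $\Psi(z)$ by $\Psi(z)\theta=S(0)^{1/2}(K'(0)\theta)x$. The Fisher information and the cost curvature are

$$\mathcal I=\mathbb E\,\Phi(z)^\top\Phi(z),\qquad H=\mathbb E\,\Psi(z)^\top\Psi(z),\qquad z\sim\mathcal N(0,\Sigma_z).$$

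**Assumption 1.** $\mathcal I\succ0$ and $H\ne0$.

The first condition is the single-trajectory form of self-exploration. It holds, for example, if $G=I$, $B$ is known and $\theta$ lists the entries of $A-A_0$.

After a linear change of parameter, we may assume that

$$\mathcal I=I,\qquad H=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d),\qquad \lambda_1\ge\dots\ge\lambda_d\ge0 .$$

Let $\Theta_r=[-r,r]^d$, and let $\Pi$ be the projection onto it. Write $\Phi_t=\Phi(z_t)$ and $\Psi_t=\Psi(z_t)$, and define

$$\rho(\ell,b)=\max_{|v|^2\le2b}\sum_j\lambda_j(\sqrt\ell+v_j)^2,\qquad \kappa(\alpha)=\sum_j\frac{\lambda_j}{1-2\alpha\lambda_j}.$$

**Lemma 1.** *On $[0,\infty)^2$, the function $\rho$ is continuous, nondecreasing and positively homogeneous of degree one. Moreover,*

$$\lambda_1(\ell+2b)\le\rho(\ell,b)=\inf_{0<\alpha<1/(2\lambda_1)}\{\kappa(\alpha)\ell+b/\alpha\}.$$

## 3 A regret bound at all confidence levels

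### 3.1 A Risk-Sensitive Least-Squares Algorithm

Fix $\varepsilon\in(0,1)$. Put $\bar\lambda_j=\lambda_j+\varepsilon$, and define $\bar\Lambda,\bar\rho,\bar\kappa$ accordingly. Choose $q\in(1,2]$ with $(q-1)\lambda_1\le\varepsilon/2$.

Epoch $i=1,2,\dots$ lasts $\lceil q^i\rceil$ steps. At its end we compute the least-squares estimate from that epoch alone:

$$Y_i=V_i^{\dagger}\sum_{t\in\text{epoch }i}\Phi_t^\top y_t,\qquad V_i=\sum_{t\in\text{epoch }i}\Phi_t^\top\Phi_t .\tag{2}$$

Block $m=0,1,\dots$ consists of the epochs $i=mJ+k$ with $1\le k\le J$. Let $W_k=q+\dots+q^k$ and $W_0=0$. For each $\alpha$ in a finite set $\mathcal A\subset(0,1/(2\bar\lambda_1))$, we run the following filter in each coordinate $j$, starting from $a_0^\alpha=0$:

$$a^\alpha_{i,j}=a^\alpha_{i-1,j}+\frac{q^k}{q^k+(1-2\alpha\bar\lambda_j)W_{k-1}}\,(Y_{i,j}-a^\alpha_{i-1,j}).\tag{3}$$

The gain is one at $k=1$, so the filter restarts in every block. A larger $\alpha$ gives more weight to recent data. We truncate the correction that the filter makes to $Y_i$:

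$$c_i^\alpha=q^{i/2}(a_i^\alpha-Y_i),\qquad h_i^\alpha=\frac{c_i^\alpha}{\max\{1,\ \max_{mJ<i'\le i}|c^\alpha_{i'}|/L\}} .\tag{4}$$

The corrections are mixed with a probability vector $p$ on $\mathcal A$. To score $p$ on block $m$, we use estimates made $D$ blocks later in place of $\theta$:

$$\widehat F_m(p)=\sum_{i\in\text{block }m}\Big|q^{i/2}(Y_i-Y_{i+DJ})+\sum_\alpha p(\alpha)h_i^\alpha\Big|^2_{\bar\Lambda}.$$

> **Algorithm 1.** Input: $\varepsilon,q,\mathcal A,J,L,D,\mu,r$. Set $\vartheta_0=0$, and let $p_0,\dots,p_D$ be uniform. For $i=mJ+k=1,2,\dots$:
>
> 1. Play $u_t=K(\Pi\vartheta_{i-1})x_t$ throughout epoch $i$.
> 2. Compute (2)–(4), and set $\vartheta_i=Y_i+q^{-i/2}\sum_\alpha p_m(\alpha)h_i^\alpha$.
> 3. If $k=J$ and $m\ge D$, let $p_{m+1}$ be the Euclidean projection of $p_{m-D}-\mu\nabla\widehat F_{m-D}(p_{m-D})$ onto the simplex.

### 3.2 The Upper Bound

**Theorem 1.** *Suppose Assumption 1 holds. For every $\varepsilon_0>0$ there are inputs for Algorithm 1, including a radius $r>0$, and a constant $C$ such that for all $\theta\in\Theta_r$ and all $\delta\in(0,1)$,*

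$$\mathbb P_\theta\Big(\operatorname{Reg}_N(\theta)\le(1+\varepsilon_0)\,\rho\big(\log N,\log\tfrac1\delta\big)+C\ \text{ for all }N\ge1\Big)\ge1-\delta .$$

In particular, the regret is $O(\log N+\log(1/\delta))$ without tuning to $\delta$. For comparison, the episodic bound of Xu, Gao and He (2024) contains the product $\log N\cdot\log(1/\delta)$, and their first epoch length depends on $\delta$.

### 3.3 Proof Sketch of Theorem 1

Appendix A contains the full proof.

**Step 1:** After $O(\log(1/\delta))$ steps, the normalized errors $q^{i/2}(Y_i-\theta)$ are close to independent standard Gaussian vectors. The earlier steps cost $O(r^2\log(1/\delta))$.

**Step 2:** For Gaussian errors, we compute the exponential moment of the loss of filter $\alpha$ exactly. Its loss is then at most about $\kappa(\alpha)\log N+\log(1/\delta)/\alpha$, also after truncation.

**Step 3:** The truncated corrections are bounded, so gradient descent competes with the best filter at a negligible cost.

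**Step 4:** Minimizing over $\alpha$ gives $\rho$, by Lemma 1.

## 4 A matching lower bound

### 4.1 The Lower Bound

The next theorem allows arbitrary nonlinear, randomized or exploring controllers.

**Theorem 2.** *Suppose Assumption 1 holds. Let $\sup_N\delta_N<1$ and $\log(1/\delta_N)=o(N)$. Fix $r>0$ and $\varepsilon\in(0,1)$. For all sufficiently large $N$, every controller satisfies*

$$\sup_{\theta\in\Theta_r}\mathbb P_\theta\Big(\operatorname{Reg}_N(\theta)>(1-\varepsilon)\,\rho\big(\log N,\log\tfrac1{\delta_N}\big)\Big)>\delta_N .$$

Together, Theorems 1 and 2 identify the minimax $(1-\delta_N)$-quantile over $\Theta_r$. The lower and upper limits in $N$ of its ratio to $\rho(\log N,\log(1/\delta_N))$ both tend to one as $r\downarrow0$.

### 4.2 Proof Sketch of Theorem 2

Appendix B contains the full proof.

**Step 1:** A controller with small regret cannot change the information per step appreciably.

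**Step 2:** We generate the data from a drifting parameter $\theta_{t+1}=\theta_t+\Gamma\Phi_t^\top w_t/t$, with $\Gamma=\operatorname{diag}(\gamma_j)$, and draw $\theta$ near its final value. The drift is a martingale, so every controller has regret at least about $\sum_j\lambda_j\gamma_j^2\log N$.

**Step 3:** The log-likelihood ratio against the true model is about $\frac12\sum_j(\gamma_j-1)^2\log N$. Maximizing the regret while keeping this below $\log(1/\delta_N)$ gives $\rho$.

## 5 Consequences

**Entropic risk.** Let $\mathcal E_N(\alpha,r)$ be the minimax value over $\Theta_r$ of $\alpha^{-1}\log\mathbb E_\theta e^{\alpha\operatorname{Reg}_N(\theta)}$. For $\alpha=0$, let it be the minimax expected regret.

**Corollary 1.** *Suppose Assumption 1 holds. If $0\le\alpha<1/(2\lambda_1)$, the lower and upper limits in $N$ of $\mathcal E_N(\alpha,r)/\log N$ both converge, as $r\downarrow0$, to*

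$$\kappa(\alpha)=\operatorname{tr}\big(H(\mathcal I-2\alpha H)^{-1}\big).$$

*If $\alpha\ge1/(2\lambda_1)$, then $\mathcal E_N(\alpha,r)/\log N\to\infty$ for every $r>0$.*

Risk aversion therefore acts by subtracting $2\alpha H$ from the Fisher information.

**Greedy least squares.** The usual certainty-equivalent controller is

$$u_t=K(\Pi\hat\theta_t)x_t,\qquad \hat\theta_t=\Big(I+\sum_{s<t}\Phi_s^\top\Phi_s\Big)^{-1}\sum_{s<t}\Phi_s^\top y_s .\tag{5}$$

**Proposition 1.** *Suppose Assumption 1 holds, and let $b_N=\log(1/\delta_N)$ satisfy $b_N/\log N\to\infty$ and $b_N=o(N)$. For every $\varepsilon>0$, every sufficiently small $r$ and all large $N$, the controller (5) satisfies*

$$\mathbb P_0\big(\operatorname{Reg}_N(0)>(4-\varepsilon)\rho(\log N,b_N)\big)>\delta_N .$$

**The self-tuning regulator.** Let $s_{t+1}=(a+\theta)^\top x_t+u_t+w_t$, where $x_t=(s_t,\dots,s_{t-d+1})$, and let the cost be $s_t^2$. Then $S=1$, $K(\theta)=-(a+\theta)^\top$ and $\mathcal I=H=I$. The optimal quantile is

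$$\Big(\sqrt{d\log N}+\sqrt{2\log(1/\delta)}\Big)^2 .$$

For fixed $\delta$, this reduces to the classical law $d\log N$.

## 6 Conclusion and Future Work

We have determined the first-order local minimax regret of self-exploring LQR at all confidence levels with $\log(1/\delta)=o(N)$. One controller approaches it at all these levels simultaneously.

Several questions remain. On a large parameter set, the first $O(\log(1/\delta))$ steps can contribute at leading order, and we have not determined this contribution. We also do not treat non-Gaussian noise, or singular information matrices that satisfy the weaker identifiability condition of Liu (2026). Finally, we have not optimized the radius or the additive constant in Theorem 1.

## References

Basei, M., Guo, X., Hu, A., and Zhang, Y. (2022). Logarithmic regret for episodic continuous-time linear-quadratic reinforcement learning over a finite-time horizon. *JMLR*, 23.

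Cassel, A., Cohen, A., and Koren, T. (2020). Logarithmic regret for learning linear quadratic regulators efficiently. *ICML*.

Fan, L. and Glynn, P. W. (2021). The fragility of optimized bandit algorithms. arXiv:2109.13595.

Faradonbeh, M. K. S., Tewari, A., and Michailidis, G. (2020). Input perturbations for adaptive control and learning. *Automatica*, 117.

Guo, L. (1995). Convergence and logarithm laws of self-tuning regulators. *Automatica*, 31.

Hassibi, B. and Kailath, T. (2001). $H_\infty$ bounds for least-squares estimators. *IEEE Trans. Automat. Control*, 46.

Hassibi, B., Sayed, A. H., and Kailath, T. (1999). *Indefinite-Quadratic Estimation and Control*. SIAM.

Jacobson, D. (1973). Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games. *IEEE Trans. Automat. Control*, 18.

Jedra, Y. and Proutiere, A. (2022). Minimal expected regret in linear quadratic control. *AISTATS*.

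Lai, T. L. (1986). Asymptotically efficient adaptive control in stochastic regression models. *Adv. Appl. Math.*, 7.

Lai, T. L. and Siegmund, D. (1983). Fixed accuracy estimation of an autoregressive parameter. *Ann. Statist.*, 11.

Lai, T. L. and Wei, C. Z. (1987). Asymptotically efficient self-tuning regulators. *SIAM J. Control Optim.*, 25.

Liu, Z. (2026). Controller identifiability: The boundary between logarithmic and square-root local minimax regret in structured adaptive LQR. arXiv:2609.37063.

Ma, T., Verchand, K. A., and Samworth, R. J. (2024). High-probability minimax lower bounds. arXiv preprint.

Merhav, N. (2011). On optimum strategies for minimizing the exponential moments of a given cost function. arXiv:1103.2882.

Salomon, A. and Audibert, J.-Y. (2011). Deviations of stochastic bandit regret. *ALT*.

Simchi-Levi, D., Zheng, Z., and Zhu, F. (2023). Regret distribution in stochastic bandits: Optimal trade-off between expectation and tail risk. arXiv preprint.

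Vignola, L., Zeilinger, M., and Lee, B. D. (2026). Polylogarithmic regret via certainty equivalence in degenerate LQR. arXiv:2611.21927.

Weinberger, M. J. and Ordentlich, E. (2002). On delayed prediction of individual sequences. *IEEE Trans. Inform. Theory*, 48.

Whittle, P. (1990). *Risk-Sensitive Optimal Control*. Wiley.

Xu, W., Gao, X., and He, X. (2024). Regret bounds for episodic risk-sensitive linear quadratic regulator. arXiv:2406.05366.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## Appendix A. Regret Analysis for Algorithm 1

### A.1 Preliminaries

We use two standard facts.

- *Gaussian concentration.* A $1$-Lipschitz function of a standard Gaussian vector has variance at most one, and it exceeds its mean by $s$ with probability at most $e^{-s^2/2}$.
- *Ville's inequality.* If $X_0,X_1,\dots$ are i.i.d. and $\log\mathbb Ee^{\alpha X_0}\le\alpha c$ with $\alpha>0$, then with probability at least $1-e^{-b}$ we have $\sum_{m\le M}X_m\le c(M+1)+b/\alpha$ for all $M$.

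*Proof of Lemma 1.* Continuity and homogeneity are immediate. Monotonicity follows because a maximizer can be taken nonnegative. Taking $v=(\sqrt{2b},0,\dots,0)$ gives the lower bound. For $0<\alpha<1/(2\lambda_1)$,

$$\max_{v\in\mathbb R^d}\Big\{\sum_j\lambda_j(\sqrt\ell+v_j)^2-\frac{|v|^2}{2\alpha}\Big\}=\kappa(\alpha)\ell,\tag{6}$$

with maximizer $v_j=2\alpha\lambda_j\sqrt\ell/(1-2\alpha\lambda_j)$. Hence $\rho(\ell,b)\le\kappa(\alpha)\ell+b/\alpha$. If $\ell,b>0$, some $\alpha$ gives $|v|^2=2b$, and then equality holds. If $\ell=0$ or $b=0$, let $\alpha$ tend to the appropriate endpoint. ∎

Write $e_i=q^{i/2}(Y_i-\theta)$. A superscript $(m)$ collects the $J$ vectors of block $m$.

### A.2 Bounds for the Estimation Error

**Proposition 2.** *Fix $\varepsilon$ and $q$. For every sufficiently small $\eta>0$ there are $r_\eta>0$ and $C_\eta$ with the following properties, for all $r\le r_\eta$ and $\theta\in\Theta_r$. On an enlarged probability space there are sequences $(Z_i)$ and $(\zeta_i)$, each i.i.d. $\mathcal N(0,I_d)$, such that for every $b\ge1$:*

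*(a) With probability at least $1-e^{-b}$, every $i$ with $q^i\ge C_\eta b$ satisfies*

$$|e_i-Z_i|\le C\sqrt\eta\,(|Z_i|+|\zeta_i|),$$

*and the regret in epoch $i+1$ is at most $q^i|\vartheta_i-\theta|^2_{\bar\Lambda}$.*

*(b) For each fixed $t$, we have $\operatorname{Reg}_t(\theta)\le Cr^2(t+b)$ with probability at least $1-e^{-b}$.*

*Here $C$ depends only on the model of Section 2.*

*Proof.* All closed-loop matrices used by the algorithm equal $A_\star+O(r)$. For small $r$, they are contractions in one common norm. Hence, for some $\phi<1$,

$$|z_t|+|z^0_t|\le C\bar w_t,\qquad|z_t-z_t^0|\le Cr\bar w_t,\qquad \bar w_t=\phi^t+\sum_{s<t}\phi^{t-s}|w_s| .$$

On any interval of $k$ steps, $(\sum\bar w_t^2)^{1/2}$ has mean at most $C\sqrt k$. By Young's inequality it is $C$-Lipschitz in the noise. Therefore

$$\mathbb P\Big(\sum\bar w_t^2>C(k+b)\Big)\le e^{-b}.\tag{7}$$

Since $|u_t-K(\theta)x_t|\le Cr|x_t|$, this proves (b).

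Call epoch $i$ *regular* if $\|q^{-i}\sum_{t\in\text{epoch }i}z_tz_t^\top-\Sigma_z\|\le\eta$. For a fixed vector $v$ and an interval of $k$ steps, $(\sum\langle v,z_t^0\rangle^2)^{1/2}$ is $C$-Lipschitz in the noise and has second moment $k\,v^\top\Sigma_zv+O(1)$. Concentration and polarization give

$$\mathbb P\Big(\Big\|k^{-1}\sum z_t^0z_t^{0\top}-\Sigma_z\Big\|>\eta/3\Big)\le C'_\eta e^{-c_\eta k}.$$

By (7) with $b=k$, replacing $z^0$ by $z$ changes this average by at most $Cr$, except with probability $e^{-k}$. Take $r_\eta$ small, note that $\lceil q^i\rceil/q^i\to1$, and sum over epochs. For a suitable $C_\eta$, all epochs with $q^i\ge C_\eta b$ are then regular with probability at least $1-e^{-b}$.

Suppose epoch $i+1$ is regular, and put $\Delta=\Pi\vartheta_i-\theta$. By smoothness of $K$ and $S$, its regret is at most

$$q^{i+1}\big(|\Delta|^2_\Lambda+C(\eta+r)|\Delta|^2\big).$$

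For small $\eta$ and $r$, the choice of $q$ bounds this by $q^i|\Delta|^2_{\bar\Lambda}$. Projection onto a cube containing $\theta$ does not increase any coordinate of the error, so the regret bound in (a) follows.

It remains to construct $Z_i$. On a regular epoch, $\|V_i-q^iI\|\le C_1\eta q^i$. Put $\sigma_i^2=(1+C_1\eta)q^i$. Retain the steps of epoch $i$ as long as the running sum of $\Phi_t^\top\Phi_t$, including the current term, is at most $\sigma_i^2I$. Whether step $t$ is retained is known before $w_t$ is drawn. Let $V_i'$ and $M_i'$ be the sums of $\Phi_t^\top\Phi_t$ and $\Phi_t^\top w_t$ over the retained steps. With a fresh $\zeta_i\sim\mathcal N(0,I)$, set

$$Z_i=\sigma_i^{-1}\big(M_i'+(\sigma_i^2I-V_i')^{1/2}\zeta_i\big).$$

Condition on everything before epoch $i$, and integrate out $\zeta_i$ first. This gives

$$\mathbb E\,e^{\sigma_i\langle v,Z_i\rangle}=e^{\sigma_i^2|v|^2/2}\,\mathbb E\,e^{\langle v,M_i'\rangle-v^\top V_i'v/2}=e^{\sigma_i^2|v|^2/2}.$$

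Thus the $Z_i$ are i.i.d. standard Gaussian. On a regular epoch all steps are retained, so

$$e_i=q^{i/2}V_i^{-1}\big(\sigma_iZ_i-(\sigma_i^2I-V_i)^{1/2}\zeta_i\big).$$

The bound on $|e_i-Z_i|$ follows. ∎

### A.3 Exponential Moments of the Filters

Each coordinate of $a_i^\alpha$ is a weighted average of estimates from the current block. Hence $c^\alpha_{mJ+k}$ is a linear function $c_k^\alpha(e^{(m)})$, and this function depends on neither $m$ nor $\theta$. Likewise $h^\alpha_{mJ+k}=h^\alpha_k(e^{(m)})$. Define the block loss

$$f_\alpha(e)=\sum_{k=1}^J|e_k+h_k^\alpha(e)|^2_{\bar\Lambda}.$$

The truncation in (4) is a component of a radial retraction onto a norm ball, so it is Lipschitz. Consequently,

$$|f_\alpha(e)-f_\alpha(e')|\le C|e-e'|\,(|e|+|e'|),\tag{8}$$

where $C$ depends on $\varepsilon,q,\mathcal A,J$.

**Proposition 3.** *There are $J$ and $L$ such that, for every $\alpha\in\mathcal A$ and $Z\sim\mathcal N(0,I_{dJ})$,*

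$$\log\mathbb E\,e^{\alpha f_\alpha(Z)}\le(1+2\varepsilon)\,\alpha\bar\kappa(\alpha)\,J\log q .$$

We first evaluate the untruncated scalar filter.

**Lemma 2.** *Let $0\le\beta<1$, and let $Y_k\sim\mathcal N(0,q^{-k})$ be independent. Let $a_k$ follow (3) with $\beta$ in place of $2\alpha\bar\lambda_j$. Then*

$$\mathbb E\exp\Big(\frac\beta2\sum_{k=1}^Jq^ka_k^2\Big)=\prod_{k=1}^J\Big(1+\frac{\beta q^k}{(1-\beta)W_k}\Big)^{1/2}.$$

*Proof.* Put $\pi_k=(1-\beta)W_k$. Completing the square gives

$$\pi_{k-1}a_{k-1}^2+q^kY_k^2-\beta q^ka_k^2=\pi_ka_k^2+\frac{\pi_{k-1}q^k}{\pi_{k-1}+q^k}(Y_k-a_{k-1})^2 .$$

Summing over $k$ diagonalizes the form $\sum_kq^k(Y_k^2-\beta a_k^2)$ in the variables $Y_2-a_1,\dots,Y_J-a_{J-1},a_J$. We have $a_1=Y_1$, and each map $(a_{k-1},Y_k)\mapsto(Y_k-a_{k-1},a_k)$ has determinant $-1$. The Gaussian integral therefore equals $\prod_k((\pi_{k-1}+q^k)/\pi_k)^{1/2}$, which is the stated product. ∎

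*Proof of Proposition 3.* For $0\le s\le J$, let

$$X_s=\sum_{k\le s}|Z_k+c_k^\alpha(Z)|^2_{\bar\Lambda}+\sum_{k>s}|Z_k|^2_{\bar\Lambda}.$$

Apply Lemma 2 in each coordinate. Since $q^k/W_k\le\log(W_k/W_{k-1})$ for $k\ge2$,

$$\log\mathbb Ee^{\alpha X_J}\le\alpha\bar\kappa(\alpha)\sum_k\frac{q^k}{W_k}\le\alpha\bar\kappa(\alpha)\Big(J\log q+1+\log\frac1{q-1}\Big).$$

Choose $J$ so that the last bracket is at most $(1+\varepsilon)J\log q$.

The two sums in $X_s$ are independent. The first is at most $X_J$, and $2\alpha\bar\lambda_1<1$. Hence $\mathbb Ee^{\alpha X_s}<\infty$ for every $s$.

By (4), $h_k^\alpha=\chi_kc_k^\alpha$ with $1\ge\chi_1\ge\dots\ge\chi_J\ge0$. The vector $(\chi_k)_k$ is a convex combination of the vectors $(\mathbf 1_{k\le s})_k$, so convexity gives $f_\alpha(Z)\le\max_sX_s$. Also $f_\alpha(Z)\to X_J$ pointwise as $L\to\infty$. Dominated convergence and the finiteness of $\mathcal A$ complete the proof. ∎

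### A.4 Loss Due to Aggregation

Let $F_m(p)=\sum_{i\in\text{block }m}|e_i+\sum_\alpha p(\alpha)h_i^\alpha|^2_{\bar\Lambda}$. This convex function equals $f_\alpha(e^{(m)})$ at the vertex $\alpha$, and

$$F_m(p_m)=\sum_{i\in\text{block }m}q^i|\vartheta_i-\theta|^2_{\bar\Lambda}.$$

**Proposition 4.** *On every path, for all $m_0\le M$ and $\alpha\in\mathcal A$,*

$$\sum_{m=m_0}^M\big(F_m(p_m)-f_\alpha(e^{(m)})\big)\le\frac{D+1}\mu+C(\mu+q^{-DJ/2})\sum_{m=m_0}^{M+D}(1+|e^{(m)}|^2),$$

*where $C$ does not depend on $D$, $\mu$ or $r$.*

*Proof.* Put $g_m=\nabla\widehat F_m(p_m)$. We have $|h_i^\alpha|\le L$ and $q^{i/2}(Y_i-Y_{i+DJ})=e_i-q^{-DJ/2}e_{i+DJ}$. Therefore

$$|g_m-\nabla F_m(p_m)|\le Cq^{-DJ/2}|e^{(m+D)}|,\qquad|g_m|^2\le C(1+|e^{(m)}|^2+|e^{(m+D)}|^2).$$

For any $p$ in the simplex, the projection step gives

$$2\mu\langle g_m,p_m-p\rangle\le|p_m-p|^2-|p_{m+D+1}-p|^2+\mu^2|g_m|^2 .$$

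On summing over $m$, the squared distances telescope to at most $2(D+1)$. Now use $F_m(p_m)-F_m(p)\le\langle\nabla F_m(p_m),p_m-p\rangle$ with $p$ the vertex $\alpha$. ∎

### A.5 Proof of Theorem 1

We choose the constants in the order $\varepsilon,q,\mathcal A,J,L,(D,\mu,\eta),r$. Apply Lemma 1 to $\bar\Lambda$. By homogeneity and compactness of the segment $\ell+b=1$, there is a finite set $\mathcal A$ such that

$$\min_{\alpha\in\mathcal A}\{\bar\kappa(\alpha)\ell+b/\alpha\}\le\bar\rho(\ell,b)+\varepsilon(\ell+b)\le\rho(\ell,b)+(2d+5)\varepsilon(\ell+b)\tag{9}$$

for all $\ell,b\ge0$. Take $J$ and $L$ from Proposition 3.

Put $b=\log((|\mathcal A|+4)/\delta)$ and $E_m=1+|Z^{(m)}|^2+|\zeta^{(m)}|^2$. We apply Ville's inequality, using Proposition 3 and $\mathbb Ee^{|Z_i|^2/4}=2^{d/2}$. Except with probability $(|\mathcal A|+2)e^{-b}$, for all $M$ and all $\alpha\in\mathcal A$,

$$\sum_{m\le M}f_\alpha(Z^{(m)})\le(1+2\varepsilon)\bar\kappa(\alpha)(M+1)J\log q+\frac b\alpha,\qquad\sum_{m\le M}E_m\le(1+4dJ)(M+1)+8b.\tag{10}$$

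Let $m_0$ be the first block whose epochs all satisfy $q^i\ge C_\eta b$. Its first epoch ends at a deterministic time at most $C'b$, where $C'$ does not depend on $r$. By Proposition 2(b), for $r$ small enough the regret up to that time is at most $\varepsilon b$, except with probability $e^{-b}$.

Work on the intersection of these events with that of Proposition 2(a). It has probability at least $1-\delta$. Let $M$ be the block containing step $N$, so that $MJ\log q\le\log N$. Propositions 2 and 4 and inequality (8) give, for every $\alpha\in\mathcal A$,

$$\operatorname{Reg}_N(\theta)\le\varepsilon b+\sum_{m\le M}f_\alpha(Z^{(m)})+\frac{D+1}\mu+c\sum_{m\le M+D}E_m,\qquad c=C(\mu+q^{-DJ/2}+\sqrt\eta).$$

Here $C$ is independent of $D,\mu,\eta,r$. Choose $D,\mu,\eta$ so that $8c\le\varepsilon$ and $c(1+4dJ)\le\varepsilon J\log q$. Then (10) yields

$$\operatorname{Reg}_N(\theta)\le(1+2\varepsilon)\min_{\alpha\in\mathcal A}\Big\{\bar\kappa(\alpha)\log N+\frac{\log(1/\delta)}\alpha\Big\}+2\varepsilon\log\frac N\delta+C''.$$

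By (9) and the lower bound in Lemma 1, the right side is at most $(1+C_2\varepsilon)\rho(\log N,\log(1/\delta))+C''$. The constant $C_2$ depends only on $d$ and $\lambda_1$, so it suffices to start with $\varepsilon\le\varepsilon_0/C_2$. ∎

## Appendix B. Analysis of the Lower Bound

### B.1 Preliminaries

All limits are as $N\to\infty$, and all times are at most $N$. Put

$$\ell=\log N,\qquad b=\log(1/\delta_N),\qquad\nu=\ell+b,\qquad\omega=\min\{\ell,\sqrt{N/\nu}\},$$

$$\tau=\lceil\nu\omega\rceil,\qquad n=\log(N/\tau),\qquad r_N=\omega^{-1/4},\qquad\bar t=\max\{t,\tau\}.$$

Then $\omega\to\infty$, $n\to\infty$, $\nu/\tau\to0$ and $\ell-n=o(\nu)$. We write "w.h.p." for "with probability tending to one".

Let $\mathcal F_t$ be generated by the seed and $y_1,\dots,y_{t-1}$, so that $z_t$ is $\mathcal F_t$-measurable. Conditional moments at step $t$ refer to $\mathcal F_t$. We use Lenglart's inequality in the following form: if a martingale has predictable variation $O_P(c_N^2)$, then its maximum is $O_P(c_N)$ and the sum of its squared increments is $O_P(c_N^2)$.

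**Lemma 3.** *Let $y_t=\Phi_t\theta_t+w_t$ with i.i.d. standard Gaussian $w_t$. Let $r'$, possibly depending on $N$, be below a small constant. Suppose that w.h.p., for all $t$, we have $\theta_t\in\Theta_{r'}$ and*

$$\sum_{s\le t}|u_s-K(0)x_s|^2\le C\nu+Cr'^2\sum_{s\le t}|x_s|^2 .\tag{11}$$

*Then*

$$\sup_{t\ge\tau}\Big\|\frac1t\sum_{s\le t}z_sz_s^\top-\Sigma_z\Big\|\le Cr'+o_P(1).\tag{12}$$

*Proof.* The difference $x_t-x_t^0$ is driven through the stable matrix $A_\star$ by $B_0(u_t-K(0)x_t)+G\Phi_t\theta_t$. Hence $\sum_{s\le t}|z_s-z_s^0|^2\le C\nu+Cr'^2\sum_{s\le t}|z_s|^2$. For small $r'$, we may replace $z_s$ by $z_s^0$ on the right after enlarging $C$. The strong law for $z^0$, Cauchy–Schwarz and $\nu/\tau\to0$ give (12). ∎

Under (12), the event

$$\mathcal G=\Big\{\sum_{s\le t}|z_s|^2\le(1+\operatorname{tr}\Sigma_z)\,\bar t\ \text{ for all }t\Big\}$$

holds w.h.p. On $\mathcal G$, splitting time at the points $2^k\tau$ gives

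$$\sum_t\frac{|z_t|^2}{\bar t}\le Cn,\qquad\sum_{t\le s}\frac{|z_t|^2}{\bar t^{1/2}}\le C\bar s^{1/2},\qquad\sum_{t\ge s}\frac{|z_t|^2}{\bar t^{\,c}}\le C\bar s^{\,1-c}\quad(c=\tfrac32,2).\tag{13}$$

**Lemma 4.** *Suppose $\mathcal G$ holds w.h.p. Let $g$ be a martingale with $g_0=0$ such that, w.h.p., $\mathbb E[|g_t-g_{t-1}|^2\mid\mathcal F_t]\le c_N^2|z_t|^2$ for all $t$. Then*

$$\max_t\frac{|g_t|}{\bar t}=O_P\Big(\frac{c_N}{\sqrt\tau}\Big),\qquad|g_N|=O_P(c_N\sqrt N),\qquad\sum_t\frac{|g_{t-1}|^2|z_t|^2}{\bar t^2}=O_P(c_N^2n).$$

*Proof.* Freeze $g$ just before the first step at which the variance bound or the inequality defining $\mathcal G$ fails. Both conditions are $\mathcal F_t$-measurable, and w.h.p. this changes nothing. Doob's inequality then gives $\mathbb E\max_{t\le2^k\tau}|g_t|^2\le Cc_N^22^k\tau$. The first two claims follow. For the third, apply (13) on each of the $O(n)$ dyadic ranges and use Markov's inequality. ∎

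### B.2 Regret Against a Drifting Parameter

**Proposition 5.** *Let $\Gamma=\operatorname{diag}(\gamma_j)$ with $\gamma_j\ge1$, and suppose that $\gamma=\max_j\gamma_j$ satisfies $\gamma^2n\le C\nu$. Suppose that a joint law of the trajectory and $\theta$ has the following properties.*

1. *The left side of (12) is $o_P(1)$.*
2. *There is an adapted sequence $\theta_1=0$, $\theta_{t+1}=\theta_t+\Delta_t$, where $\Delta_t$ is conditionally $\mathcal N(0,O_t)$.*
3. *W.h.p., $\operatorname{tr}O_t\le C\gamma^2|z_t|^2/\bar t^2$ for all $t$. Moreover, $\sum_{t\ge\tau}tO_t=n\Gamma^2+o_P(\nu)$.*
4. *$\theta=\theta_{N+1}+O_P(N^{-1/2})$.*

*Then $\theta\in\Theta_{r_N}$ w.h.p., and*

$$\operatorname{Reg}_N(\theta)\ge n\sum_j\lambda_j\gamma_j^2-o_P(\nu).\tag{14}$$

*Furthermore, let $X(z)$ be any fixed matrix-valued linear function, and let $\bar X=\mathbb EX(z)^\top X(z)$ for $z\sim\mathcal N(0,\Sigma_z)$. Then*

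$$\sum_{t\ge\tau}t\Delta_t\Delta_t^\top=n\Gamma^2+o_P(\nu),\qquad\sum_t|X(z_t)(\theta-\theta_t)|^2=n\operatorname{tr}(\Gamma\bar X\Gamma)+o_P(\nu).\tag{15}$$

*Proof.* By (13), $\sum_t\operatorname{tr}O_t\le C\gamma^2/\tau$ w.h.p. Thus all $\theta_t$ and $\theta$ are uniformly $O_P(\omega^{-1/2})=o_P(r_N)$. It also follows that $\tau\sum_{t<\tau}|\Delta_t|^2=O_P(\gamma^2)$.

Since $|z_t|^2\le C\bar t$ on $\mathcal G$, the martingale $\sum_{t\ge\tau}t(\Delta_t\Delta_t^\top-O_t)$ has predictable variation $O_P(\gamma^4n)$. As $\gamma^2\sqrt n=o(\nu)$, the first part of (15) follows.

Put $U_t=\sum_{s\le t}X(z_s)^\top X(z_s)$ and $g_t=\sum_{s\le t}U_s\Delta_s$. Expanding $\theta_{N+1}-\theta_t=\sum_{s\ge t}\Delta_s$ gives

$$\sum_t|X(z_t)(\theta_{N+1}-\theta_t)|^2=\sum_t\Delta_t^\top U_t\Delta_t+2\sum_t\langle g_{t-1},\Delta_t\rangle .\tag{16}$$

We have $U_t/t=\bar X+o_P(1)$ uniformly for $t\ge\tau$, and $\|U_t\|\le C\bar t$ on $\mathcal G$. So the first sum on the right is $n\operatorname{tr}(\Gamma\bar X\Gamma)+o_P(\nu)$. By Lemma 4 with $c_N=C\gamma$, the second has predictable variation $O_P(\gamma^4n)$ and is therefore $o_P(\nu)$. Replacing $\theta_{N+1}$ by $\theta$ changes the square root of the left side by $O_P(1)$. This proves (15).

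For (14), put $\tilde u_t=S(0)^{1/2}(u_t-K(\theta_t)x_t)$, with $K$ extended by zero outside its domain. By smoothness, w.h.p.,

$$S(0)^{1/2}(u_t-K(\theta)x_t)=\tilde u_t-\Psi_t(\theta_{N+1}-\theta_t)+O\big((r_N|\theta-\theta_t|+|\theta-\theta_{N+1}|)\,|x_t|\big).$$

The squares of the remainders sum to $o_P(\nu)$, by (15) with $X(z)\theta=x\otimes\theta$. Also $S(\theta)\succeq(1-Cr_N)S(0)$ w.h.p. It therefore suffices to prove the lower bound (14) for

$$\sum_t|\tilde u_t-\Psi_t(\theta_{N+1}-\theta_t)|^2=\sum_t|\tilde u_t|^2-2\mathcal M+n\sum_j\lambda_j\gamma_j^2+o_P(\nu).\tag{17}$$

Here we used (16) with $X=\Psi$, and

$$\mathcal M=\sum_t\langle\varphi_t,\Delta_t\rangle,\qquad\varphi_t=\sum_{s\le t}\Psi_s^\top\tilde u_s .$$

Cauchy–Schwarz and (13) give $|\varphi_t|^2\le C\bar t^{1/2}\sum_{s\le t}\bar s^{1/2}|\tilde u_s|^2$. Hence the predictable variation of $\mathcal M$ satisfies, w.h.p., the Hardy-type inequality

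$$\langle\mathcal M\rangle\le C\gamma^2\sum_s\bar s^{1/2}|\tilde u_s|^2\sum_{t\ge s}\frac{|z_t|^2}{\bar t^{3/2}}\le C_3\gamma^2\sum_s|\tilde u_s|^2 .$$

The increments of $\mathcal M$ are conditionally Gaussian, so $\exp(c\mathcal M-c^2\langle\mathcal M\rangle/2)$ has mean one. Markov's inequality with $c=1/(C_3\gamma^2)$ gives $2\mathcal M\le\sum_t|\tilde u_t|^2+O_P(\gamma^2)$. Since $\gamma^2=o(\nu)$, substituting into (17) proves (14). ∎

### B.3 Proof of Theorem 2

Let $T_N=(1-\varepsilon)\rho(\ell,b)$, which is of order $\nu$. Suppose that along a subsequence there are controllers with

$$\mathbb P_\theta(\operatorname{Reg}_N(\theta)>T_N)\le\delta_N\quad\text{for all }\theta\in\Theta_{r_N}.\tag{18}$$

Since $r_N\to0$, it suffices to derive a contradiction.

Modify each controller as follows. At the first $t$ for which its proposed input would make $\min_{\theta\in\Theta_{r_N}}\operatorname{Reg}_t(\theta)>T_N$, discard that input and use the gain $K(0)$ from then on. This rule uses only observed quantities. It leaves unchanged every path on which the original regret is at most $T_N$ for some $\theta\in\Theta_{r_N}$, so (18) persists. The modified controller satisfies (11) with $r'=r_N$ on every path.

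Pass to a further subsequence on which $b/\nu$ converges.

**Case 1: $b/\nu\to0$.** Draw $\theta\sim\mathcal N(0,I/\tau)$ and run the true system. Lemma 3, applied to the constant sequence $\theta$, gives property 1 of Proposition 5.

Let $\theta_t$ be the posterior mean given $\mathcal F_t$. The posterior after $t$ observations is Gaussian with covariance $\Omega_t=(\tau I+\sum_{s\le t}\Phi_s^\top\Phi_s)^{-1}$. The increments of $\theta_t$ are conditionally Gaussian, with

$$O_t=\Omega_{t-1}-\Omega_t\preceq\Omega_{t-1}\Phi_t^\top\Phi_t\Omega_{t-1}.$$

By property 1, w.h.p. $\|\Omega_{t-1}\|\le C/\bar t$ for all $t$, and

$$\sum_{t\ge\tau}tO_t=\tau\Omega_{\tau-1}+\sum_{\tau\le t<N}\Omega_t-N\Omega_N=nI+o_P(n).$$

Thus Proposition 5 applies with $\Gamma=I$. In this case $n\sum_j\lambda_j=\rho(\ell,b)-o(\nu)$. Hence w.h.p. $\theta\in\Theta_{r_N}$ and $\operatorname{Reg}_N(\theta)>T_N$. This contradicts (18), because $\sup_N\delta_N<1$.

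**Case 2: $b/\nu$ has a positive limit.** Put $b'=(1-\varepsilon/2)b$. Let $v\ge0$ attain the maximum defining $\rho(n,b')$, and set $\gamma_j=1+v_j/\sqrt n$. Then $\gamma^2n\le C\nu$. By Lemma 1 and $\ell-n=o(\nu)$,

$$n\sum_j\lambda_j\gamma_j^2=\rho(n,b')\ge(1-\varepsilon/2)\rho(\ell,b)-o(\nu),\qquad\frac n2\sum_j(\gamma_j-1)^2\le b'.\tag{19}$$

Define a law $\mathbb Q$ as follows. Start from $\theta_1=0$, generate $y_t=\Phi_t\theta_t+w_t$, and put $\xi_t=\Phi_t^\top w_t$. Let $\Delta_t=\Gamma\xi_t/t$ if $t\ge\tau$ and the inequalities defining $\mathcal G$ hold up to time $t$. Otherwise let $\Delta_t=0$. Finally, draw $\theta$ uniformly from the cube of side $N^{-1/2}$ centred at $\theta_{N+1}$.

By construction, $\sum_t\operatorname{tr}O_t\le C\gamma^2/\tau$ on every path, so $\max_t|\theta_t|=o_P(r_N)$. Lemma 3 then gives property 1, and $\mathcal G$ holds w.h.p. On $\mathcal G$, we have $O_t=\Gamma\Phi_t^\top\Phi_t\Gamma/t^2$ for $t\ge\tau$. Summation by parts gives $\sum_{t\ge\tau}\Phi_t^\top\Phi_t/t=nI+o_P(n)$. Hence Proposition 5 applies, and by (19), $\operatorname{Reg}_N(\theta)>T_N$ w.h.p. under $\mathbb Q$.

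On its support, $\mathbb Q$ has density $N^{d/2}e^{\mathcal L}$ with respect to $d\theta\,\mathbb P_\theta$, where

$$\mathcal L=\frac12\sum_t|\Phi_t(\theta-\theta_t)|^2-\sum_t\langle\xi_t,\theta-\theta_t\rangle .$$

By (15), the first term is $\frac n2\operatorname{tr}\Gamma^2+o_P(\nu)$. With $M_t=\sum_{s\le t}\xi_s$, the second sum equals

$$\sum_t\langle\xi_t,\Delta_t\rangle+\sum_t\langle M_{t-1},\Delta_t\rangle+\langle M_N,\theta-\theta_{N+1}\rangle .$$

On $\mathcal G$, we have $\xi_t=t\Gamma^{-1}\Delta_t$ for $t\ge\tau$. So the first of these terms is $n\operatorname{tr}\Gamma+o_P(\nu)$, by (15). By Lemma 4, the other two are $O_P(\gamma\sqrt n)$ and $O_P(1)$. Therefore

$$\mathcal L+\frac d2\,\ell=\frac n2\sum_j(\gamma_j-1)^2+o_P(\nu)\le(1-\varepsilon/4)\,b\quad\text{w.h.p.}$$

Changing measure and using $b\to\infty$, we obtain for large $N$

$$\int_{\Theta_{r_N}}\mathbb P_\theta(\operatorname{Reg}_N(\theta)>T_N)\,d\theta\ge\tfrac12e^{-(1-\varepsilon/4)b}>\delta_N .$$

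The volume of $\Theta_{r_N}$ is eventually at most one, so this contradicts (18). ∎

## Appendix C. Proofs for Section 5

### C.1 Proof of Corollary 1

Let $\alpha<1/(2\lambda_1)$, and choose $\varepsilon_0$ and $\alpha'$ with $(1+\varepsilon_0)\alpha<\alpha'<1/(2\lambda_1)$. By Theorem 1 and Lemma 1, the regret of Algorithm 1 is stochastically dominated by

$$(1+\varepsilon_0)\big(\kappa(\alpha')\log N+E/\alpha'\big)+C,$$

where $E$ is a standard exponential variable. Thus $\mathcal E_N(\alpha,r)\le(1+\varepsilon_0)\kappa(\alpha')\log N+O(1)$ for all small $r$. Let $\varepsilon_0\downarrow0$ and $\alpha'\downarrow\alpha$.

For the lower bound with $\alpha>0$, apply Theorem 2 with $\delta_N=N^{-x}$. This gives

$$\liminf_N\frac{\mathcal E_N(\alpha,r)}{\log N}\ge\sup_{x>0}\Big\{\rho(1,x)-\frac x\alpha\Big\}=\sup_v\Big\{\sum_j\lambda_j(1+v_j)^2-\frac{|v|^2}{2\alpha}\Big\}.$$

By (6), this equals $\kappa(\alpha)$ if $\alpha<1/(2\lambda_1)$. Otherwise it is infinite, as one sees by letting $v_1\to\infty$. For $\alpha=0$, apply Theorem 2 with a constant $\delta$ and let $\delta\uparrow1$. ∎

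### C.2 Proof of Proposition 1

We use the notation of Appendix B.1. Fix a small $\varepsilon'>0$, and define $\gamma>0$ by $\gamma^2n/2=(1-\varepsilon')b$. Then $\gamma\to\infty$ and $\gamma^2/\tau\to0$. Let $\iota$ be the first coordinate vector. Under $\mathbb Q$, generate $y_t=\Phi_t\theta_t+w_t$ with the deterministic sequence $\theta_t=\gamma\bar t^{-1/2}\iota$. Put $M_t=\sum_{s\le t}\Phi_s^\top w_s$.

The controller (5) satisfies (11) with $r'=r$, so (12) holds. Summation by parts gives, w.h.p. and uniformly for $t>\tau$,

$$\hat\theta_t=\frac{2\gamma}{\sqrt t}\,\iota+O\Big(\frac{r\gamma}{\sqrt t}+\frac{\gamma\sqrt\tau}t+\frac{|M_{t-1}|}t\Big).$$

By Lemma 4, this tends to zero uniformly in probability. So w.h.p. the projection is inactive for all $t>\tau$. The triangle inequality, (13) and Lemma 4 now give

$$\operatorname{Reg}_N(0)^{1/2}\ge2\gamma\Big(\sum_{t>\tau}\frac{|\Psi_t\iota|^2}t\Big)^{1/2}-Cr\gamma\sqrt n-C\gamma-O_P(\sqrt n).$$

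By (12), the sum is at least $(\lambda_1-Cr)n$ w.h.p. Hence, w.h.p. under $\mathbb Q$,

$$\operatorname{Reg}_N(0)\ge(8\lambda_1-Cr)(1-\varepsilon')\,b .$$

On the other hand,

$$\log\frac{d\mathbb Q}{d\mathbb P_0}=\frac12\sum_t|\Phi_t\theta_t|^2+\sum_t\langle w_t,\Phi_t\theta_t\rangle\le(1+Cr)\frac{\gamma^2n}2+O_P(\gamma\sqrt n).$$

For small $r$, this is at most $(1-\varepsilon'/2)b$ w.h.p. The regret bound above therefore has $\mathbb P_0$-probability at least $\frac12e^{-(1-\varepsilon'/2)b}>\delta_N$ for large $N$. Since $\rho(\ell,b)\sim2\lambda_1b$, taking $\varepsilon'$ and then $r$ small completes the proof. ∎
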